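# Design symmetry and the sign-flipping bootstrap for functional data without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voxelwise regression tests are often calibrated by multiplying the null residuals by random signs. We show that this procedure can be valid for skewed errors when no Gaussian approximation holds, and that the deciding feature is the symmetry of the design. For linear models with an intercept and leverages of order $1/n$, we define an explicit asymmetry index $\tau_n\ge n^{-1/2}$, equal to $n^{-1/2}$ for two groups of the same size.

For exchangeable errors in any separable Banach space, the bootstrap critical value of a norm is correct up to an observable margin of any relative order exceeding $\tau_n$. No moments are required. For centered i.i.d. errors that are uniformly nondegenerate at each voxel, the unmodified maximum test has level error $O\{(\tau_nW_n^2)^{1/3}\}$, where $W_n$ bounds the expected maximum of the normalized sum of the errors. Under a regularity condition on the largest weights, $\tau_nW_n^2\to0$ is also necessary for uniform exactness at any level below $1/2$.

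For subexponential errors on $p$ arbitrarily dependent voxels, the test is therefore asymptotically exact when $\tau_n=O(n^{-1/2})$ and $\log p=o(n^{1/2})$. The worst-case familywise error rate tends to one when $\log p\gg n^{1/2}$ for two equal groups, and already when $\log p\gg n^{1/3}$ for every design with an asymmetric limit.

*AMS subject classification:* 62F40

*Keywords:* Multiplier bootstrap; Majorization; Multiple-hypothesis testing; Functional data

## 1. Introduction

Consider an imaging study that compares receptor density in patients and controls after adjustment for age and sex. One regression is fitted at every voxel, and a threshold is needed for the largest estimated group effect. The errors may be skewed, their spatial dependence is unknown, and the covariates prevent direct use of the exact permutation test [13]. Zhu et al. [2] obtained a threshold by attaching random signs to residuals. Chang and Ogden [1] asked when such a procedure can be trusted, given that voxels far outnumber subjects. Building on Kosorok [3], they proved validity for a fixed Hölder continuous error process through a functional central limit theorem.

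Later work replaced smoothness by a bound on the number $p$ of voxels; see [4,5]. Chernozhukov, Chetverikov, Kato and Koike [6] justified multiplier bootstraps when $\log^5(pn)=o(n)$, and random signs when $\log^3(pn)=o(n)$ and the data are symmetric. Sharper approximations under arbitrary covariance were obtained recently in [7,8]. For skewed data, Gaussian approximation of maxima cannot in general extend beyond $\log p=o(n^{1/3})$. Nonasymptotic sign-flipping thresholds are given in [9], under symmetry of the data.

We study a different source of validity: symmetry of the *design*. In fixed dimension it is familiar that balance helps, since the leading skewness term contains the third moment of the regression weights; see [11] for the sign-flipping bootstrap. Romano [12] found a related robustness of permutation tests for equal groups. The exponents $1/3$ and $1/2$ also occur in the calibration of marginal tail probabilities [10]. These results do not cover a maximum under arbitrary dependence in growing dimension. In that problem, as we show, cancellation of the third moment is not enough.

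For the procedure of [1], we obtain a necessary and sufficient condition for the level to be asymptotically correct, uniformly over centered, nondegenerate i.i.d. error fields of a given expected size. It applies to all designs satisfying conditions (D1) and (D2) below, and involves neither smoothness, resolution nor the number of voxels. For balanced designs and subexponential errors it gives validity up to $\log p=o(n^{1/2})$, where Gaussian approximation can fail completely.

Section 2 describes the test and Section 3 defines the asymmetry index. Section 4 contains a bootstrap theorem for arbitrary norms, and Section 5 treats voxelwise testing. All proofs are in the Appendix.

## 2. Framework and bootstrap method

Let
$$y_i=x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n,$$
where the responses, the errors and the $k$ coefficients belong to a separable Banach space with a continuous seminorm $\|\cdot\|$. In imaging, the space is $\mathbb R^T$ for a finite set $T$ of voxels and $\|\cdot\|$ is the maximum norm. The design matrix is fixed, has rank $k\ge2$, and has a constant first column. The hypothesis is $H_0:\beta_k=0$.

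Let $H$ be the orthogonal projection onto the first $k-1$ columns, let $x$ be the last column, and put
$$u=\sqrt n\,(I-H)x/|(I-H)x|_2 .$$
Thus $\sum u_i=0$ and $\sum u_i^2=n$. The least squares estimate of $\beta_k$ is proportional to $\sum u_iy_i$. At level $\alpha\in(0,1)$, the test of [1], with infinitely many bootstrap draws, is the following.

**(B1)** Compute $F=\|n^{-1/2}\sum u_iy_i\|$.

**(B2)** Form the null residuals $r=(I-H)y$. With independent uniform signs $c_i$, put $F^*=\|n^{-1/2}\sum c_iu_ir_i\|$.

**(B3)** Let $q$ be the smallest number with $P_c(F^*>q)\le\alpha$. Reject if $F>q$.

Here $P_c$ and $E_c$ refer to the signs alone. Write $cu$ for the coordinatewise product, and $S(v)=n^{-1/2}\sum v_i\epsilon_i$ for $v\in\mathbb R^n$. Under $H_0$,
$$F=\|S(u)\|,\qquad F^*=\|S(u^*)\|,\qquad u^*=(I-H)(cu).\tag{1}$$
Probabilities are computed under $H_0$ unless stated otherwise.

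## 3. Preliminaries and the asymmetry of a design

Fix $K\ge2$. The letter $C$ denotes constants depending only on $K$. Throughout, we assume bounded leverage:

**(D1)** $u_i^2\le K$ and $nH_{ii}\le K$ for all $i$.

Let $m_j(v)$ be the mean of the $j$ largest entries of $v$, and let $N(s)=\#\{i:|u_i|>s\}$. Define
$$a_n=\max_{1\le j\le n}|m_j(u)-m_j(-u)|,\qquad e_n=\int_0^{|u|_\infty}\frac{ds}{\sqrt{N(s)}},\qquad \tau_n=a_n+e_n.\tag{2}$$
The term $a_n$ vanishes exactly when the weights are symmetric about zero. The term $e_n$ controls the asymmetry created by random signs, and $e_n\ge n^{-1/2}$. For the converse in Theorem 3 we require that the largest weights not be isolated:

**(D2)** $e_n\le Kn^{-1/2}$.

Three examples satisfy (D2) for a suitable $K$.

* For two groups of comparable sizes and no other covariates, $a_n=|n_1-n_2|/\sqrt{n_1n_2}$.
* If $|u-s|_\infty=O(n^{-1/2})$ for some $s\in\{-1,1\}^n$, then $\tau_n=O(n^{-1/2})$. This covers two groups whose sizes and covariate totals differ by $O(\sqrt n)$, when the covariates are bounded and have a nonsingular limiting Gram matrix.
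* For a single equally spaced regressor, $a_n=0$ and $\tau_n=O(n^{-1/2})$.

## 4. Main bootstrap results

Define the observable scale $\hat R=E_c\|n^{-1/2}\sum c_ir_i\|$.

**Theorem 1.** *Assume (D1), and let $\epsilon_1,\dots,\epsilon_n$ be exchangeable. For every $\eta\in(0,1]$,*
$$P(F>q+\eta\hat R)\le\alpha+C\sqrt{\tau_n/\eta},\qquad P(F\ge q-\eta\hat R)\ge\alpha-C\sqrt{\tau_n/\eta}.$$

**Remark 1.** The constant does not depend on the space, the seminorm or the error law. If $\min|u_i|\ge\theta>0$ and $\alpha<1/2$, the margin is at most a multiple of $\eta q$. Indeed, $\theta\hat R\le E_cF^*$ by the contraction principle [17]. The inequality $E_cF^{*2}\le2(E_cF^*)^2$ of [16] gives $E_cF^*\le q+\sqrt{2\alpha}\,E_cF^*$. For two equal groups, multiplying $q$ by $1+n^{-1/4}$ therefore gives level at most $\alpha+O(n^{-1/8})$, for every norm and every exchangeable error distribution.

**Remark 2.** The proof compares designs rather than error distributions. By (1), a bootstrap replicate is the original statistic with different weights. Ignoring $H$, the test would be exact up to ties if the true weights were $cu$. For exchangeable errors only the multiset of weights matters, and random signs hardly change a symmetric multiset. To exploit this, we express a smoothed rejection probability, including its random critical value, as a difference of permutation-invariant convex functions of the weights. Such functions are stable under approximate majorization.

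## 5. Main results for application to functional data

We now take the maximum norm and remove the margin. For $W\ge1$, let $\mathcal P_n(W)$ consist of all laws of centered i.i.d. errors, on any finite set $T$, that satisfy

**(I1)** $P\{|\epsilon_1(t)-\epsilon_2(t)|\ge1/K\}\ge1/K$ for every $t\in T$;

**(I2)** $E\max_{t\in T}|n^{-1/2}\sum_i\epsilon_i(t)|\le W$.

**Theorem 2.** *Assume (D1). For every law in $\mathcal P_n(W)$,*
$$|P(F>q)-\alpha|\le C(\tau_nW^2)^{1/3}.\tag{3}$$
*For every $\beta$, rejecting at the voxels where $|n^{-1/2}\sum u_iy_i(t)|>q$ has familywise error rate at most $\alpha+C(\tau_nW^2)^{1/3}$.*

**Remark 3.** Bound (3) also holds for heteroskedastic errors $\sigma_i\epsilon_i$, with unknown constants $\sigma_i\in[1/K,K]$, if $\tau_n$ is computed from the vector $(\sigma_iu_i)$. The change in the proof is given at the end of Appendix A.2.

**Theorem 3.** *Let $\alpha<1/2$ and $W_n\ge1$, and consider any sequence of designs satisfying (D1) and (D2). Then*
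$$\sup_{\mathcal P_n(W_n)}|P(F>q)-\alpha|\to0\quad\Longleftrightarrow\quad(a_n+n^{-1/2})W_n^2\to0.$$
*Moreover, if $\eta_n=o(\tau_n)$, there are i.i.d. error laws, depending on $n$, for which $P(F>q+\eta_n\hat R)$ and $P(F\ge q-\eta_n\hat R)$ have a common limit different from $\alpha$ along a subsequence.*

Thus the order of the margin in Theorem 1 cannot be improved for any of these designs. For bounded $W_n$, uniform exactness holds if and only if $a_n\to0$.

To express the result through the number of voxels, let $\mathcal E(p)$ be the class of centered i.i.d. errors on at most $p$ voxels with
$$E\epsilon_1(t)^2\ge1/K,\qquad E\exp\{|\epsilon_1(t)|/K\}\le2\qquad(t\in T).$$
In parts (ii) and (iii), $K$ is at least a suitable absolute constant.

**Theorem 4.** *Assume (D1).*

*(i) On $\mathcal E(p)$, $|P(F>q)-\alpha|\le C\{\tau_n\log(2p)\}^{1/3}$.*

*(ii) Suppose that the empirical law of $u$ converges to a law that is not symmetric about zero. If $n^{-1/3}\log p_n\to\infty$, then $\sup_{\mathcal E(p_n)}P(F>q)\to1$.*

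*(iii) For two equal groups with no other covariates, if $n^{-1/2}\log p_n\to\infty$, then $\sup_{\mathcal E(p_n)}P(F>q)\to1$.*

**Remark 4.** Parts (i) and (iii) identify $\log p\asymp\sqrt n$ as the threshold for two equal groups. Part (ii) applies even if $\sum u_i^3=0$. Its proof also treats a symmetric limiting design: when $n^{-1/3}\log p_n\to\infty$, the Kolmogorov distance between $F$ and its Gaussian analogue can tend to one. So part (i) is not a consequence of Gaussian approximation.

## 6. Discussion

The theorem of [1] covers asymmetric designs when the error process is fixed and smooth. Our results show that some such restriction is needed for those designs, and that symmetry of the design can replace it. The failures in Theorems 3 and 4 are worst-case statements, with error laws that change with $n$.

We do not claim that the exponent $1/3$ in (3) is optimal. Theorem 3 is complete in terms of $W_n$, but we have not determined the threshold in terms of $p$ for every design. Open cases include two groups with $\sqrt n\ll|n_1-n_2|\ll n$, and an equally spaced regressor. We have also not treated statistics that are studentized anew in each bootstrap sample.

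## Appendix

We abbreviate $a_n,e_n,\tau_n$ to $a,e,\tau$, and put
$$\rho(v,w)=\max_{j,\pm}|m_j(\pm v)-m_j(\pm w)|.$$

### A.1. Proof of Theorem 1

The first lemma is a quantitative form of a standard fact about majorization [14].

**Lemma 1.** *If $\Theta:\mathbb R^n\to\mathbb R$ is convex, permutation invariant and $A$-Lipschitz for $|\cdot|_\infty$, then $|\Theta(v)-\Theta(w)|\le A\rho(v,w)$.*

**Proof.** Let $g$ be a subgradient at $v$, so that $|g|_1\le A$. Apply the subgradient inequality to the rearrangement of $w$ that is ordered like $g$. With $\downarrow$ denoting decreasing rearrangement,
$$\Theta(v)-\Theta(w)\le\langle g,v\rangle-\langle g^\downarrow,w^\downarrow\rangle\le\langle g^\downarrow,v^\downarrow-w^\downarrow\rangle .$$
The vector $g^\downarrow$ is a nonnegative combination, of total mass $|g|_1$, of the vectors $j^{-1}1_{\{1,\dots,j\}}$ and $-j^{-1}1_{\{n-j+1,\dots,n\}}$. Each has inner product at most $\rho(v,w)$ with $v^\downarrow-w^\downarrow$. Now interchange $v$ and $w$. ∎

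**Lemma 2.** *There is $\xi=\xi(c)\ge0$ with $(E\xi^2)^{1/2}\le2e$ such that*
$$\rho(u,cu)\le a+\xi,\qquad\rho(cu,-cu)\le2\xi .$$
*Also, $E|H(cu)|_2^2\le K$, and $\zeta=|H(cu)|_\infty$ satisfies $(E\zeta^2)^{1/2}\le Kn^{-1/2}$.*

**Proof.** Put $n_v(s)=\#\{i:v_i>s\}$ and $\Lambda_v(s)=\int_s^\infty n_v$. We have
$$jm_j(v)=\min_s\{js+\Lambda_v(s)\},\qquad\Lambda_v(s)=\max_{0\le j\le n}j\{m_j(v)-s\},$$
where the term $j=0$ is zero. Consequently
$$m_j(v)\le m_j(w)+h\ \text{ for all }j\iff\Lambda_v(s+h)\le\Lambda_w(s)\ \text{ for all }s.\tag{4}$$

Let $\bar n=(n_u+n_{-u})/2=(n_{cu}+n_{-cu})/2$ and $\bar\Lambda(s)=\int_s^\infty\bar n$. By (4),
$$\bar\Lambda(s+a)\le\Lambda_{\pm u}(s)\le\bar\Lambda(s-a).$$
Write $n_{\pm cu}=\bar n(1\pm\vartheta)$ with $|\vartheta|\le1$, taking $\vartheta(s)=0$ for $|s|>|u|_\infty$. For almost every other $s$, direct counting gives $\bar n(s)\ge N(|s|)/2$ and
$$|\vartheta(s)|\le\frac1{N(|s|)}\Big|\sum_{|u_i|>|s|}c_i\operatorname{sign}u_i\Big| .$$
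By Minkowski's inequality, $\xi=\int|\vartheta|$ has $L^2$ norm at most $2e$.

Since $\bar n$ is nonincreasing and $|\vartheta|\le1$,
$$\int_s^\infty\bar n|\vartheta|\le\int_s^{s+\xi}\bar n\le\int_{s-\xi}^s\bar n .$$
Thus $\bar\Lambda(s+\xi)\le\Lambda_{\pm cu}(s)\le\bar\Lambda(s-\xi)$, and (4) gives both bounds on $\rho$.

Finally, $E|H(cu)|_2^2=\sum u_i^2H_{ii}\le K$ and $|Hv|_\infty\le(K/n)^{1/2}|Hv|_2$. ∎

The quantities $F$, $F^*$ and $\hat R$ do not change if the sample mean is subtracted from the errors. Applying an independent random permutation and conditioning, we may therefore assume
$$\epsilon_i=z_{\pi(i)},\qquad\sum z_i=0,\tag{5}$$
where the $z_i$ are fixed and $\pi$ is uniform. Put $R=E_c\|n^{-1/2}\sum c_iz_i\|$.

**Lemma 3.** *Under (5), for all $v$,*
$$E_\pi\|S(v)\|\le4R|v|_\infty,\qquad E_c\|S(cv)\|\le R|v|_\infty.\tag{6}$$

**Proof.** The second bound is the contraction principle. For the first, convexity reduces the problem to sign vectors $v$. Then $\sqrt nS(v)=\pm2\sum_{i\in A_j}z_i$, where $A_j$ is a uniform subset of some size $j\le n/2$.

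For $m\ge n/2$, extend $A_j$ uniformly to a set $A_m$ of size $m$. Then
$$E\Big[\sum_{A_m}z_i\Bigm|A_j\Big]=\frac{n-m}{n-j}\sum_{A_j}z_i .$$
Take $m$ to be the size of the larger of the two sign classes of $c$. Since $E(n-m)\ge n/4$, Jensen's inequality yields
$$\sqrt nR=2E\Big\|\sum_{A_m}z_i\Big\|\ge\tfrac12E\Big\|\sum_{A_j}z_i\Big\|.\qquad∎$$

Let $q^\circ_\gamma(v)$ be the smallest $x$ with $P_c(\|S(cv)\|>x)\le\gamma$, and write $q^\circ_\gamma=q^\circ_\gamma(u)$.

**Lemma 4.** *Assume (5). Let $s>0$ and $0<\gamma<\gamma+\delta<1$, and put $\Delta=R\tau/(s\delta)$. Then*
$$P(F\ge q^\circ_\gamma+s)\le\gamma+\delta+20\Delta,\qquad P(F>q^\circ_{\gamma+\delta}-s)\ge\gamma-20\Delta.\tag{7}$$
*Outside an event of probability at most $4K\Delta$,*
$$q^\circ_{\alpha+\delta}-s\le q\le q^\circ_{\alpha-\delta}+s,\tag{8}$$
*where each inequality is asserted when its level lies in $(0,1)$.*

**Proof.** We use the variational formula for an integrated quantile, which underlies the convexity of conditional value-at-risk [15]:
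$$Q_\gamma(v):=\int_0^\gamma q^\circ_b(v)\,db=\max\{E_c[w(c)\|S(cv)\|]:0\le w\le1,\ E_cw=\gamma\}.$$
It shows that $Q_\gamma$ is a seminorm in $v$, bounded by $R|v|_\infty$. The function $\tilde q=(Q_{\gamma+\delta}-Q_\gamma)/\delta$ lies between $q^\circ_{\gamma+\delta}(v)$ and $q^\circ_\gamma(v)$.

Let $\psi(x)=\min(1,x_+/s)$, and define
$$\Psi_t(v)=E_\pi\psi\{\|S(v)\|-\tilde q(v)-t\},\qquad\Theta_t(v)=E_\pi\max\Big\{\|S(v)\|+\frac{Q_\gamma(v)}\delta,\ \frac{Q_{\gamma+\delta}(v)}\delta+t\Big\}.$$
Then $\Psi_t=1+(\Theta_t-\Theta_{t+s})/s$. Each $\Theta_t$ is convex, is permutation invariant by exchangeability, and is $5R/\delta$-Lipschitz by (6). Lemmas 1 and 2 give
$$|\Psi_t(u)-E_c\Psi_t(cu)|\le20\Delta.\tag{9}$$

Since $\tilde q(cu)=\tilde q(u)$, the definition of the quantiles gives
$$E_c\Psi_0(cu)\le\gamma+\delta,\qquad E_c\Psi_{-s}(cu)\ge\gamma .$$
On the other hand, $P(F\ge q^\circ_\gamma+s)\le\Psi_0(u)$ and $P(F>q^\circ_{\gamma+\delta}-s)\ge\Psi_{-s}(u)$. Together with (9), these prove (7).

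Next, $|F^*-\|S(cu)\||\le\|S(H(cu))\|$. By (6) and Lemma 2, the right side has expectation at most $4KR\tau$. By Markov's inequality, its $P_c$-probability of exceeding $s$ is at most $\delta$ outside an event of probability $4K\Delta$. This proves (8). ∎

**Proof of Theorem 1.** If $R=0$, then $F=q=\hat R=0$ and there is nothing to prove. Otherwise, $\operatorname{tr}H\le K$ and (6) give
$$E|\hat R-R|\le4R\,E|Hc|_\infty\le4KRn^{-1/2}.$$
So $\hat R\ge R/2$ outside an event of probability $8Kn^{-1/2}$.

Take $s=\eta R/4$ and $\delta=(\tau/\eta)^{1/2}$, so that $\Delta=4\delta$. We may assume $\delta<1$, and then $n^{-1/2}\le\delta$. Outside an event of probability $C\delta$, (8) gives
$$q+\eta\hat R\ge q^\circ_{\alpha+\delta}+s,\qquad q-\eta\hat R\le q^\circ_{\alpha-\delta}-s .$$
Apply (7). If a required level falls outside $(0,1)$, the corresponding assertion is trivial. ∎

### A.2. Proof of Theorem 2

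We need an anti-concentration bound. Versions in terms of the number of linear forms are due to Kane [18] and O'Donnell, Servedio and Tan [19]. A version in terms of the expected maximum, proved by convexity along edges of the cube, is in [7, Appendix C]. We give a proof in the form needed here.

**Lemma 5.** *Let $f(c)=\max_{b\in\mathcal B}|\langle b,c\rangle|$, where $\mathcal B$ is finite and every $b\in\mathcal B$ has at least $\ell$ entries of modulus at least $h>0$. Then, for all $x$ and $s\ge0$,*
$$P_c(x\le f\le x+s)\le\frac{(s+4h)E_cf}{\ell h^2}.$$

**Proof.** Let $\psi$ vanish near $-\infty$, with $\psi''$ the indicator of $[x-2h,x+s+2h]$. Choose $b\in\pm\mathcal B$ with $f(c)=\langle b,c\rangle$, and let $c^i$ be $c$ with its $i$th sign reversed. Then $f(c^i)\ge f(c)-2b_ic_i$. Since $\psi$ is nondecreasing and convex,
$$\sum_i\{\psi(f(c^i))-\psi(f(c))\}\ge-2f\psi'(f)+2\ell h^2\,1\{x\le f\le x+s\}.$$
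The left side has mean zero, and $0\le\psi'\le s+4h$. ∎

**Proof of Theorem 2.** We may assume $n\ge4K$, since otherwise the bound is trivial. At least $3n/(4K)$ indices satisfy $|u_i|\ge1/2$. Form at least $n/(4K)$ disjoint pairs of them, and let $d_l$ be the differences of the errors within pairs.

Following the small-ball method [20], put $\phi(x)=\min\{1,(2K|x|-1)_+\}$. By (I1), $E\phi(d_l(t))\ge1/K$. Symmetrization, contraction [17], symmetry of the $d_l$ and Jensen's inequality give
$$E\max_t\Big|\sum_l\{\phi(d_l(t))-E\phi(d_l(t))\}\Big|\le C\,E\Big\|\sum_ld_l\Big\|\le C\sqrt nW .$$
Hence there is an event $\mathcal G$, with $P(\mathcal G^c)\le CW/\sqrt n$, on which at every voxel at least $n/(8K^2)$ pairs have $|d_l(t)|\ge1/(2K)$. In each such pair, one error has modulus at least $1/(4K)$, whatever common value has been subtracted from the two.

Now pass to (5), and put $R_1=\max(R,1)$. Symmetrization gives $ER_1\le4W$. On $\mathcal G$, apply Lemma 5 with $h=1/(8K\sqrt n)$. Every interval of length $2s$ has $P_c$-probability at most $C_1(s+n^{-1/2})R_1$ for $\|S(cu)\|$, where $C_1$ depends only on $K$.

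Choose
$$\delta=(\tau R_1^2)^{1/3},\qquad s=\delta/(4C_1R_1).$$
These depend only on the unordered sample. We may assume that $\delta$ is below a small constant. Since $n^{-1/2}R_1\le\delta^3$, the interval probability is then less than $\delta$. The interval $[q^\circ_{\gamma+\delta},q^\circ_\gamma]$ has probability at least $\delta$, so $q^\circ_\gamma-q^\circ_{\gamma+\delta}>2s$ on $\mathcal G$.

Also $\Delta\le C\delta$. Thus, on $\mathcal G$ and outside an event of conditional probability $C\delta$, (8) gives
$$q^\circ_{\alpha+2\delta}+s<q<q^\circ_{\alpha-2\delta}-s .$$
Apply (7), treating levels outside $(0,1)$ as before, and average over the unordered sample:
$$|P(F>q)-\alpha|\le CE\delta+P(\mathcal G^c).$$
Jensen's inequality gives $E\delta\le C(\tau W^2)^{1/3}$, and $W/\sqrt n\le\tau W^2$. This proves (3).

For general $\beta$, restrict attention to the voxels where $\beta_k(t)=0$. This preserves (I1) and (I2) and can only decrease $q$. A false rejection therefore implies rejection by the restricted test, to which (3) applies. ∎

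For Remark 3, do not center the errors. Then (6) holds with $R$ replaced by $R+\|n^{-1/2}\sum\epsilon_i\|$, whose mean is at most $4W$. Replace $u$ by $\sigma u$ and $H(cu)$ by $\sigma H(cu)$. Centering was used only to obtain (6), so the rest of the proof applies with different constants.

### A.3. Proof of Theorem 3

Call a seminorm $\mathcal N$ on $\mathbb R^n$ *admissible* if it is permutation invariant, is bounded by $|\cdot|_\infty$, and does not increase when a coordinate is set to zero. By Lemmas 1 and 2,
$$D_n=\{\mathcal N_n(u^*)-\mathcal N_n(u)\}/\tau$$
is bounded in $L^2$ for every sequence of admissible seminorms.

**Lemma 6.** *Assume (D1) and (D2). Along any subsequence, there are admissible $\mathcal N_n$ and a further subsequence on which $D_n$ converges in law to some $D$ with $0<ED^2<\infty$.*

**Proof.** Otherwise $D_n\to0$ in probability for every admissible sequence. Let $g(v)$ be either $m_j(v_+)$ or $(n^{-1}\sum(v_i)_+^r)^{1/r}$, with $r\ge3$ an integer. Both $\max\{g(v),g(-v)\}$ and $\{g(v)+g(-v)\}/2$ are admissible. Subtracting gives
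$$|g(u^*)-g(-u^*)|=|g(u)-g(-u)|+o_P(\tau).\tag{10}$$

*Step 1: $\tau=O(n^{-1/2})$.* Put $a'=\max_j|m_j(u_+)-m_j(u_-)|$. By (D1), $u$ has at least $n/(2K)$ entries of each sign. Thus $m_j(\pm u)=m_j(u_\pm)$ for $j\le n/(2K)$. For larger $j<n$, use the identity
$$jm_j(v)=\min\{jm_j(v_+),\,(n-j)m_{n-j}(v_-)\},$$
which holds when $\sum v_i=0$. It follows that $a\le2Ka'$.

Take $g(v)=m_j(v_+)$ with $j$ attaining $a'$. By Lemmas 1 and 2, the left side of (10) is at most $2\xi+2\zeta=O_P(n^{-1/2})$. Hence $a=O(n^{-1/2})$, and (D2) gives the claim.

*Step 2: a contradiction at order $n^{-1/2}$.* Write $H_{il}=V_i^TV_l/n$ with $V_i\in\mathbb R^{k-1}$. Here $|V_i|_2^2\le K$ and $k-1\le K$. Pass to a subsequence on which $k$ is constant and the empirical law of $(u_i,V_i)$ converges to the law of some $(U,V)$. Then $EU^2=1$.

For $\phi(x)=\operatorname{sign}(x)|x|^r$, the derivative is even. Taylor's formula and Lemma 2 give
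$$n^{-1/2}\sum_i\phi(u_i^*)=n^{-1/2}\sum_ic_i\{\phi(u_i)-u_i(H\phi'(u))_i\}+o_P(1).$$
This converges to a centered normal law with variance $E[\phi(U)-UV^TE\{V\phi'(U)\}]^2$.

Suppose that the variance vanishes for every $r\ge3$. By linearity, whenever $\phi(x)=x^3P(|x|)$ with $P$ a polynomial,
$$E\{V\phi'(U)\}=0\quad\Longrightarrow\quad\phi(U)=0\ \text{ a.s.}$$
If $|U|$ has infinite support, a nonzero $P$ satisfying these $k-1$ linear constraints contradicts the implication. If the support is finite, Hermite interpolation gives $\phi=1$ and $\phi'=0$ at its positive points, again a contradiction.

Fix $r$ with positive variance, and take the corresponding $g$. We have
$$g(u^*)^r-g(-u^*)^r=n^{-1}\sum\phi(u_i^*),$$
and both $g(\pm u^*)$ converge in probability to $(E|U|^r/2)^{1/r}>0$. Therefore $\sqrt n\,|g(u^*)-g(-u^*)|$ has a nondegenerate limit. The first term on the right of (10) is nonrandom and $\tau=O(n^{-1/2})$, so this is impossible. ∎

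**Proof of Theorem 3.** Sufficiency is Theorem 2. For necessity, pass to a subsequence on which $\tau W_n^2\ge\varepsilon_0>0$, the bounded sequence $\tau$ converges, and Lemma 6 holds.

*Choice of scale.* If $\tau\to0$, set $L=\varepsilon_0/(16\tau)$, $\nu=\lfloor e^L\rfloor$ and $\sigma=(2L)^{-1/2}$. Otherwise set $\nu=\sigma=1$. For independent standard normal $Z_1,\dots,Z_\nu$ and suitable constants $\mu_n$, the variable
$$(\max_j|Z_j|-\mu_n)/\sigma$$
converges in law to a distribution $G$. It is Gumbel in the first case and half-normal in the second. In both cases $\sigma/\tau=O(W_n)$, and $E\max_j|Z_j|\le0.8W_n$ for large $n$. Put $\gamma=\theta\sigma/\tau$, with $\theta>0$ small and fixed.

*The errors.* The dual unit ball of $\mathcal N_n$ is contained in the $\ell^1$ unit ball. Let $\mathcal Y$ be a finite symmetric $1/n$-net of it for the $\ell^1$ distance. Give each subject an independent copy of $(Z_j)$ and an independent uniform label $\omega\in\{1,\dots,n^4\}$.

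Voxels are triples $(j,y,\iota)$, where $j\le\nu$, $y\in\mathcal Y$, and $\iota$ is an injection of $\{1,\dots,n\}$ into the labels. Set
$$\epsilon(j,y,\iota)=Z_j+\gamma\sqrt n\sum_{l=1}^ny_l\big[1\{\omega=\iota(l)\}-n^{-4}\big].$$
The normal term ensures (I1). The expectation in (I2) is at most $E\max_j|Z_j|+2\gamma$, because the largest multiplicity among the $n$ labels has mean at most $1+1/(2n)$. So the law belongs to $\mathcal P_n(W_n)$ for $\theta\le\theta_0$, say.

With probability tending to one the labels are distinct. On this event, admissibility gives, whenever $\sum v_i=0$,
$$\|S(v)\|=\Gamma(v)+\gamma\{\mathcal N_n(v)+O(|v|_\infty/n)\},\qquad\Gamma(v)=\max_j\Big|n^{-1/2}\sum_iv_iZ_{ij}\Big| .$$
Thus $\{F-\mu_n-\gamma\mathcal N_n(u)\}/\sigma$ converges in law to $G$.

*The bootstrap law.* We use Hoeffding's device of two independent sign vectors [21]. Given both, the two maxima $\Gamma$ are formed from $\nu$ independent normal pairs. These have variances $1-O_P(n^{-1})$ and correlation $O_P(n^{-1/2})$.

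Since $\log\nu=O(\sqrt n)$, each maximum has the limit $G$ after normalization, and the two are asymptotically independent. This is immediate for $\nu=1$. In the Gumbel case, a given pair exceeds two levels of size $\{1+o(1)\}\sqrt{2L}$ with probability at most $e^{-\{2-o(1)\}L}=o(1/\nu)$.

Computing the first two moments of the conditional distribution function of $\{F^*-\mu_n-\gamma\mathcal N_n(u)\}/\sigma$, we find that it converges in probability to
$$G_\theta(x)=E\,G(x-\theta D).$$
This function is continuous, and strictly increasing wherever it is positive. Hence $P(F>q)\to1-G(x_\theta)$, where $G_\theta(x_\theta)=1-\alpha$.

If this limit equalled $\alpha$ for all $\theta\in(0,\theta_0]$, then $EG(x_0-\theta D)=G(x_0)$ for all these $\theta$. Expanding to second order at $\theta=0$, by dominated convergence, gives $G''(x_0)ED^2=0$. But $G''(x_0)<0$ for both distributions when $\alpha<1/2$. So the limit differs from $\alpha$ for some $\theta$.

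For the last assertion, take $W_n=\max(1,\tau^{-1/2})$. In the construction, $\hat R=O_P(1/\sigma)$ and $\sigma^2\asymp\tau$. Thus $\eta_n\hat R=o_P(\sigma)$, and the margins do not affect the limit. ∎

### A.4. Proof of Theorem 4

**Proof of (i).** We may assume $\tau\log(2p)\le1$, so that $\log(2p)\le\sqrt n$. Bernstein's inequality gives (I2) with $W=C\sqrt{\log(2p)}$. The Paley–Zygmund inequality gives (I1) with a larger constant. Apply Theorem 2. ∎

For (ii) and (iii), it suffices to construct errors and numbers $t_n$ with
$$P(F>t_n)\to1,\qquad P(F^*>t_n)\to0,\tag{11}$$
since Markov's inequality then gives $P(q>t_n)\to0$.

**Proof of (ii).** We combine normal variables with rare counts; a related construction for Gaussian approximation appears in [7, Appendix F]. Let $\mu$ be the limiting law of the weights, and put
$$\psi(\theta)=\int(e^{\theta x}-1)\,d\mu(x).$$
After changing the sign of $u$ if necessary, there is $\theta>0$ with
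$$\psi(\theta)>\bar\psi:=\{\psi(\theta)+\psi(-\theta)\}/2 .$$
Put $x_0=\psi'(\theta)$ and $I=\theta x_0-\psi(\theta)\ge0$. Choose $\delta>0$ with $4\theta\delta<\psi(\theta)-\bar\psi$. Choose $L$ with $n^{1/3}\ll L\le\sqrt n$ and $L=o(\log p_n)$.

The errors are
$$\epsilon(j,l,\pm)=Z_j\pm(B_l-L/n),\qquad j\le e^L,\quad l\le e^{(I+2\theta\delta)L}.$$
All the variables are independent, the $Z_j$ are standard normal, and the $B_l$ are Poisson with mean $L/n$. The law belongs to $\mathcal E(p_n)$ for large $n$. Write $Y_l(v)=\sum_iv_iB_{il}$. For $\sum v_i=0$,
$$\|S(v)\|=\Gamma(v)+n^{-1/2}\max_l|Y_l(v)|,\qquad\log Ee^{\theta Y_l(v)}=\frac Ln\sum_i(e^{\theta v_i}-1).$$

Under exponential tilting by $\theta$, $Y_l(u)/L\to x_0$ in probability. Hence
$$P\{Y_l(u)>L(x_0-\delta)\}\ge e^{-L\{I+\theta\delta+o(1)\}} .$$
The empirical law of $u^*$ converges in probability to the symmetrization of $\mu$, and its support is bounded with probability tending to one. Chernoff's bound gives
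$$P\{|Y_l(u^*)|>L(x_0-2\delta)\mid c\}\le2e^{-L\{I+\psi(\theta)-\bar\psi-2\theta\delta+o_P(1)\}} .$$
So, with probability tending to one,
$$\max_l|Y_l(u)|>L(x_0-\delta),\qquad\max_l|Y_l(u^*)|\le L(x_0-2\delta).$$
Both $\Gamma(u)$ and $\Gamma(u^*)$ lie within $O_P(L^{-1/2})=o_P(L/\sqrt n)$ of the same constant. This proves (11). ∎

If $\mu$ is symmetric, then $\psi(\theta)>\theta^2/2$ for $\theta>0$. The same argument, with $\bar\psi=\theta^2/2$ and with $N(0,L)$ variables in place of the $Y_l(u^*)$, proves the assertion on Gaussian approximation in Remark 4.

Part (iii) exploits a lattice effect. With equal groups, weighted counts are integers, but centering the residuals shifts their bootstrap versions off the integers.

Put $\lambda=\sqrt n$ and $\theta=\lambda^{-1/2}$. For independent Poisson variables $P_\pm$ with means $\lambda(1\pm w)/2$, let
$$Y^w=(1-w)P_+-(1+w)P_-,\qquad\Phi(w)=E\exp\{\theta|Y^w-\tfrac12|\}.$$

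**Lemma 7.** *Uniformly for $s$ in bounded sets,*
$$\lambda\{\Phi(0)-\Phi(s/\lambda)\}\to\operatorname{dist}(s,\mathbb Z)^2/\sqrt{2\pi}.$$

**Proof.** Let $w=s/\lambda$. The cumulant generating function of $Y^w$ is
$$\lambda\{e^{-zw}(\cosh z+w\sinh z)-1\}.$$
For complex $|z|\le\pi$, it differs from its value at $w=0$ by $O(|z|^3+|z|^2/\lambda)$.

Use $e^{\theta|y|}=2\cosh(\theta y)-e^{-\theta|y|}$. By the preceding bound, the expectation of the first term changes by $O(\lambda^{-3/2})$ between $0$ and $w$. If $\chi_w$ is the characteristic function of $Y^w$, then
$$Ee^{-\theta|Y^w-1/2|}=\frac1\pi\int\frac{\theta}{\theta^2+x^2}\,e^{-ix/2}\chi_w(x)\,dx,\tag{12}$$
and for large $n$,
$$|\chi_w(x)|\le\exp[-\tfrac\lambda4\{1-\cos((1-w)x)\}].$$
The integral of $|\chi_w|$ over any interval of length $2\pi$ is therefore $O(\theta)$. So the region $|x|>A$ contributes $O\{1/(A\lambda)\}$ to (12), for $A\ge\pi$.

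On $|x|\le\pi$, we have $|\chi_w-\chi_0|=O\{(|x|^3+x^2/\lambda)e^{-b\lambda x^2}\}$ for some $b>0$. The contribution of this interval changes by $O(\theta/\lambda)$.

On the period centered at $2\pi j$, $j\ne0$, substitute $x=2\pi j+\theta y$. Then $\chi_w(x)-e^{-2\pi ijs-y^2/2}\to0$, with a Gaussian dominating function. Multiplied by $\lambda$, the contribution of this period is
$$\frac{\sqrt{2\pi}}{4\pi^3j^2}(-1)^je^{-2\pi ijs}+o(1).$$
Sum over $j\neq0$, subtract the value at $s=0$, and use
$$\sum_{j\ge1}\frac{(-1)^j\{\cos(2\pi js)-1\}}{j^2}=\pi^2\operatorname{dist}(s,\mathbb Z)^2.\qquad∎$$

**Proof of (iii).** Choose an integer $M$ with $\lambda\ll M=o(\log p_n)$, and put $\omega_n=(M/\lambda)^{1/2}\to\infty$. Let $B_{il}$, for $i\le n$ and $l\le M$, be independent Poisson variables with mean $\lambda/n$. Define
$$Y_l(v)=\sum_iv_iB_{il},\qquad V(v)=\theta\sum_{l\le M}|Y_l(v)-\tfrac12| .$$
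With $w=n^{-1}\sum c_iu_i$,
$$Ee^{V(u)}=\Phi(0)^M,\qquad E[e^{V(\pm u^*)}\mid c]=\Phi(\pm w)^M .$$
The variable $\theta Y^0$ converges to a standard normal $Z$, with all exponential moments. In particular $\Phi(0)\to Ee^{|Z|}>1$. Also, $\lambda w$ is asymptotically standard normal. By Lemma 7, with probability tending to one,
$$\Phi(\pm w)^M\le e^{-2\omega_n}\Phi(0)^M.\tag{13}$$

Under the law tilted by $e^{V(u)}$, the law of large numbers gives
$$V(u)/M\to\kappa:=E|Z|e^{|Z|}/Ee^{|Z|}>\log Ee^{|Z|}.$$
For each integer $t\in[M\log\Phi(0),(\kappa+1)M]$, take
$$\nu_t=\lfloor e^{t+\omega_n}\Phi(0)^{-M}\rfloor$$
copies of the array $(B_{il})$, all copies being independent. For each copy and each $\sigma\in\{-1,1\}^M$, introduce a voxel with errors
$$\epsilon_i=\lambda\sqrt M\,\frac{\theta\sum_l\sigma_l(B_{il}-\lambda/n)}{t+\frac\theta2\sum_l\sigma_l}.$$

There are $e^{O(M)}\le p_n$ voxels. The denominator lies between two positive absolute multiples of $M$. Each error is therefore a standardized signed Poisson sum, of total intensity $M/\lambda\ge1$, times a factor bounded above and below. Hence the law belongs to $\mathcal E(p_n)$.

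For $\sum v_i=0$, the event $\|S(v)\|>\sqrt M$ occurs exactly when some copy has $V(v)>t$ or $V(-v)>t$, where $t$ is the integer attached to that copy. The tilted law of large numbers gives, for large $n$,
$$\sum_t\nu_tP\{V(u)>t\}\ge\frac{e^{\omega_n}}{2e\,\Phi(0)^M}\,E\big[e^{V(u)};\ M\log\Phi(0)+1<V(u)\le(\kappa+1)M\big]\to\infty .$$
By independence of the copies, $P(F>\sqrt M)\to1$.

On the event (13), the inequality $\sum_{t<V}e^t\le2e^V$ gives
$$\sum_t\nu_t\sum_\pm P\{V(\pm u^*)>t\mid c\}\le4e^{-\omega_n}.$$
Thus $P(F^*>\sqrt M)\to0$, which completes (11). ∎
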